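# Every DAG Is the Encroachment Graph of a Group Formation Game with a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the group formation game of Wang, Moharrami, Jin, Kempe, Brantingham and Liu, agents in $\mathbb R^d$ form groups whose utility $f(R,D)$ rises with pooled resources $R$ and falls with spatial coverage $D$. Those authors showed that every directed acyclic graph (DAG) is the encroachment graph of *some* acceptance equilibrium (AE) of some game, assuming $d\ge2$, strictly increasing coverage, and growth conditions on $f$. For $d\ge 2$, we strengthen this theorem in three ways.

1. Every DAG arises from a game with *exactly one* AE, which is therefore a strong equilibrium and the end point of all improvement dynamics. For diameter, perimeter and other distance-like coverages, we need a weaker growth condition and continuity of $f$ at $D=0$; neither can be omitted. For volume, we find the exact condition on $f$ when agents have equal resources.
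2. If uniqueness is not required, the growth conditions can be removed. For strictly increasing coverage and for diameter, either no AE has any encroachment or every DAG occurs.
3. For distance-like coverage, $f$ as in the first item, and fixed $d\ge3$, the worst-case number of agents needed for an $m$-node DAG is $\Theta(m^2/\log m)$.

## I. Introduction

Clubs, gangs and alliances gain strength as they recruit, and they lose cohesion as they spread out. The resulting groups often overlap, with members of one living inside the territory of another. Wang et al. [1] introduced a game in which such overlaps arise from self-interest. Each agent has a location and some resources. She may leave her group freely, but may join another only with its consent. A group *encroaches* on another if it has a member in the other's convex hull.

At an acceptance equilibrium (AE), the encroachment relation is acyclic [1, Prop. 3]. The main structural theorem of [1] is a converse: under conditions on the utility and the coverage, every DAG occurs at an AE of a suitable game [1, Thm. 3]. That theorem does not say that the equilibrium survives joint deviations, or that the agents would ever reach it. The distinction matters. Example 2 below gives a utility for which every DAG occurs at an AE, while no strong acceptance equilibrium (SAE) has any encroachment. We therefore ask: *which encroachment structures can be the only possible outcome of a game?*

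Say that a game *forces* a DAG if it has exactly one AE, and this AE has the DAG as its encroachment graph. Section III gives a criterion for uniqueness and two obstacles to it. Section IV proves the following results for dimension $d\ge2$ and DAGs with $m$ nodes and $e$ edges.

1. For every distance-like coverage, each DAG is forced by a game with $2m+e$ agents (Theorem 1). The utility must be continuous at zero coverage and satisfy a growth condition implied by those of [1]. The theorem covers the diameter, which is not strictly increasing. It also covers measures that are not functions of the convex hull, a case that [1] left for future work.
2. For volume, and for surface area when $d\ge3$, we determine exactly the utilities for which agents with equal resources can force every DAG (Theorem 2). This construction uses exponentially many agents.
3. For strictly increasing coverage, diameter, volume and surface area, we determine exactly the utilities for which every DAG occurs at some AE (Theorem 3). This contains [1, Thm. 3], and equal resources suffice.
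4. For $d\ge3$, the number of agents in Theorem 1 can be reduced to $O(m+e\log(m^2/e)/\log m)$, which is optimal in the worst case (Theorem 4). In the plane we reach this bound for perimeter and a class of utilities that includes $R/(1+D)$.

One proposed use of the model is to draw conclusions from observed territories. Under the hypotheses of Theorem 1 or 2, no rule for selecting among AEs, and no assumption about the starting partition or the order of moves, can exclude any acyclic pattern.

The closest work is [1]. A journal version appeared as [2]; our theorem numbers and comparisons refer to [1]. A variant with several resource types, and with total pairwise distance as coverage, is studied in [3]. The game is hedonic, and an AE is an individually stable partition [4], [5]. It has the common ranking property, under which a stable partition is found by repeatedly removing a best coalition [6]–[8]. Our uniqueness criterion follows that scheme, but it must also exclude partitions in which single agents are stuck. Improvement dynamics in other hedonic games are treated in [9], and other metric hedonic games in [10]. From [1] we borrow the use of pairwise crossing territories, and the idea of fixing resources from the weakest group upward. Our bounds on the number of agents use classical biclique decompositions [11]–[14] and the counting method of Goodman and Pollack [15].

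## II. The Group Formation Game

### A. The model

We work in the hedonic setting of [1, Sec. IV], with $d\ge2$ fixed. Agent $i\in\mathcal N=\{1,\dots,n\}$ has a location $x_i\in\mathbb R^d$ and resources $r_i>0$. Locations may coincide. A nonempty group $G$ has *territory* $X_G=\operatorname{conv}\{x_i:i\in G\}$, resources $R_G=\sum_{i\in G}r_i$, and *coverage* $D_G$. The following assumption is in force throughout.

**Assumption 1.** The coverage $D_G\ge0$ depends only on the members' locations and is zero when they all coincide. Every member of $G$ receives $U_G=f(R_G,D_G)$, where $f:(0,\infty)\times[0,\infty)\to\mathbb R$ is strictly increasing in $R$ and strictly decreasing in $D$.

We regard $f$ and the coverage as given. To construct a game is to choose the agents, their locations and their resources.

**Definition 1.** A coverage is

- *strict* if it is a function of $X_G$ that is invariant under rigid motions and strictly increasing under inclusion;
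- *distance-like* if, along every sequence of groups of bounded size, $D_G\to0$ holds exactly when $\operatorname{diam}X_G\to0$;
- *volume-like* if it is the volume of $X_G$, or if $d\ge3$ and it is the surface area of $X_G$.

Strict coverage is the setting of [1, Thm. 3], whose proof uses the invariance. An example is the perimeter in the plane, where a segment counts twice.

Distance-like coverages include the diameter, the perimeter, the total pairwise distance, the variance of the locations, and the length of a minimum spanning tree. They also include every strict coverage that tends to zero on shrinking cubes. For a distance-like coverage, $n\ge 2$ and $t>0$, put
$$\lambda_n(t)=\inf\{D_G:|G|\le n,\ \operatorname{diam}X_G\ge t\},\qquad \mu_n(t)=\sup\{D_G:|G|\le n,\ \operatorname{diam}X_G\le t\},$$
where the locations range over $\mathbb R^d$. Then $\lambda_n(t)>0$, and $\mu_n(t)\to0$ as $t\to0$.

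For a volume-like coverage, put $q=d-1$ for volume and $q=d-2$ for surface area. Then $q\ge1$, and $D_G=0$ exactly when $\dim X_G\le q$. Scaling all locations by $\sigma$ multiplies $D_G$ by $\sigma^{q+1}$.

Our main theorem uses two conditions on $f$.

- **(G)** For all $\rho,\delta>0$ there is $R>\rho$ with $f(R+\rho,\delta)<f(R,0)$.
- **(C)** For every $R$, the function $f(R,\cdot)$ is continuous at $0$.

Condition (G) says that a suitably rich agent will not accept a given coverage in exchange for a given amount of resources.

### B. Equilibrium and stability

Consider a partition of $\mathcal N$, a nonempty subset $S$ of a group $G$, and another group $G'$. We allow $G'=\emptyset$ and set $U_\emptyset=-\infty$. The move of $S$ to $G'$ is *improving* if
$$U_{G'\cup S}>U_G\quad\text{and}\quad U_{G'\cup S}\ge U_{G'}.$$
The partition is an *AE* if there is no improving move with $|S|=1$, and an *SAE* if there is no improving move at all. Taking $G'=\emptyset$ shows that every group $G$ of an AE satisfies
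$$U_G\ge f(r_i,0)\quad\text{for all } i\in G.\tag{1}$$

### C. Encroachment and the ordering of groups

**Definition 2.** The *encroachment graph* of a partition has the groups as nodes, with an edge from $G$ to $G'\ne G$ when $x_i\in X_{G'}$ for some $i\in G$. A game *realizes* a DAG if the DAG is the encroachment graph of one of its AEs. It *forces* the DAG if, in addition, it has no other AE.

The target DAG always has nodes $1,\dots,m$ and edge set $E$, numbered so that $(k,j)\in E$ implies $k<j$. Given a partition $G_1,\dots,G_m$, we write $\mathcal N_k=G_k\cup\dots\cup G_m$.

## III. Uniqueness of Equilibria and Convergence

### A. Dynamics and a uniqueness criterion

Every sequence of improving moves is finite [1, Lemma 1 and Thm. 1]. Hence a game with at most one AE has exactly one, and this partition is also its only SAE. Moreover, every maximal sequence of improving moves ends there. This holds for every starting partition, whether moves are made by single agents or by subsets.

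**Lemma 1.** *Let $G_1,\dots,G_m$ be a partition, with a leader $\ell_k\in G_k$ for each $k$. Suppose that for every $k$:*

*(a) each nonempty $H\subseteq\mathcal N_k$ with $\ell_k\notin H$ or $H\not\subseteq G_k$ has $U_H<U_{\{\ell_k\}}$;*

*(b) whenever $\ell_k\in H\subsetneq G_k$, some $i\in G_k\setminus H$ has $U_{H\cup\{i\}}>U_H$.*

*Then this partition is the unique AE.*

*Proof.* Take any AE, and assume inductively that $G_1,\dots,G_{k-1}$ are among its groups. Its other groups lie in $\mathcal N_k$. Let $H$ be the group of $\ell_k$. By (1), $U_H\ge U_{\{\ell_k\}}$, so (a) gives $H\subseteq G_k$.

Suppose $H\ne G_k$, and take $i$ as in (b). Her group omits $\ell_k$, so by (a) her utility is less than $U_{\{\ell_k\}}\le U_H<U_{H\cup\{i\}}$. Her move to $H$ is improving, a contradiction. Thus $H=G_k$. Since an AE exists, the lemma follows. ∎

### B. Obstacles to uniqueness

Neither (C) nor (G) suffices by itself to force encroachment.

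**Example 1.** Let the coverage be distance-like, let $f(R,0)=R$, and let $f(R,D)=R/(2+D)$ for $D>0$. Then (G) holds and (C) fails. In any game, group the agents by location. No agent gains by leaving to be alone. If $i\in G$ joins another group $G'$, the new utility is less than $(r_i+R_{G'})/2\le\max\{U_G,U_{G'}\}$, so the move is not improving. Every game therefore has an AE without encroachment, and no DAG with an edge is forced.

**Example 2.** Let $f(R,D)=\exp(R^\alpha-D)$ with $\alpha\ge1$, which satisfies (C). Let the coverage be the diameter or the planar perimeter. If $X_G$ and $X_{G'}$ share a point, then $D_{G\cup G'}\le D_G+D_{G'}$. For the diameter this is the triangle inequality. For the perimeter, put the origin at the shared point and use Cauchy's formula
$$\operatorname{per}(P)=\int_{\|u\|=1}\max_{p\in P}\langle p,u\rangle\,du.\tag{2}$$
Consequently $\log U_{G\cup G'}\ge\log U_G+\log U_{G'}$. In an AE both terms on the right are positive by (1), so moving all of $G$ to $G'$ is improving. Hence the territories in every SAE are disjoint, and no DAG with an edge is forced.

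Theorem 3 will show that this utility still realizes every DAG. For $0<\alpha<1$ condition (G) holds, and Theorem 1 will show that every DAG is forced.

## IV. Structural Properties

### A. Two types of layouts

We first construct the geometry and then choose resources.

**Definition 3.** A *layout* of the DAG consists of nonempty finite point sets $P_1,\dots,P_m$ such that, for $k\neq j$, the set $P_k$ meets $\operatorname{conv}P_j$ exactly when $(k,j)\in E$.

**Telescoping layouts.** Our first layout makes each group as small as we like compared with its distance from all agents of later groups. It is built from a *pattern*. This is a family of finite sets $A_k,B_k\subseteq[-1,1]^{d-1}$, with $A_k\ne\emptyset$, such that for all $k<j$,
$$(A_k\cup B_k)\cap\operatorname{conv}A_j\ne\emptyset\iff(k,j)\in E.$$
Every DAG has the following *basic pattern*: take distinct points $a_1,\dots,a_m$, and let $A_k=\{a_k\}$ and $B_k=\{a_j:(k,j)\in E\}$.

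Given a pattern, fix $\theta\in(0,1)$ so that $4\sqrt d\,\theta$ is smaller than every positive distance from a point of the pattern to a set $\operatorname{conv}A_j$. For positive scales $t_1,\dots,t_m$, define
$$P_k=\{(\pm\theta t_k,\ t_1a):a\in A_k\}\ \cup\ \{(t_k,\ t_1b):b\in B_k\}\subseteq\mathbb R\times\mathbb R^{d-1}.\tag{3}$$

**Lemma 2.** *If $t_k\le\theta t_{k+1}/2$ for all $k<m$, then (3) is a layout. Moreover, $\operatorname{diam}P_k\le2\sqrt d\,t_k$, and for $j>k$ every point of $P_j$ is at distance at least $\theta t_{k+1}/2$ from $\operatorname{conv}P_k$.*

*Proof.* We have $P_k\subseteq[-t_k,t_k]^d$. For $j>k$, the first coordinate of each point of $P_j$ has absolute value at least $\theta t_{k+1}\ge2t_k$. This gives both bounds and shows that $P_j$ misses $\operatorname{conv}P_k$.

Now let $k<j$ and $(u,t_1y)\in P_k$, so that $|u|\le\theta t_j$. It remains to show that this point lies in $\operatorname{conv}P_j$ exactly when $y\in\operatorname{conv}A_j$. One direction holds because $\operatorname{conv}P_j$ contains the prism $[-\theta t_j,\theta t_j]\times t_1\operatorname{conv}A_j$.

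For the other direction, write the point as a convex combination of $P_j$, with total weight $\beta$ on the points coming from $B_j$. Then $\theta t_j\ge u\ge\beta t_j-\theta t_j$, so $\beta\le2\theta$. In the resulting expression for $y$, replace those points of $B_j$ by a point of $A_j$. This shows that $y$ is within $2\sqrt d\,\beta\le4\sqrt d\,\theta$ of $\operatorname{conv}A_j$. By the choice of $\theta$, we get $y\in\operatorname{conv}A_j$. ∎

**Crossing layouts.** Our second layout is a flat version of the crossing segments of [1]. Let $1\le q\le d-1$. In $\mathbb R^{q+1}\subseteq\mathbb R^d$, define
$$\Pi_k=\{z:z_2=kz_1+k^2\},\qquad c_{kj}=(-k-j,\,-kj,\,0,\dots,0)\quad(k<j).$$
The point $c_{kj}$ lies on $\Pi_i$ exactly when $(i-k)(i-j)=0$.

Given integers $o_k\ge q+1$, choose sets $Q_k\subseteq\Pi_k$ of $o_k$ points such that:

- any $q+1$ points of $Q_k$ are affinely independent;
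- no point of $Q_k$ lies on another $\Pi_j$;
- $\operatorname{conv}Q_k$ contains all the points $c_{ij}$ that lie on $\Pi_k$.

The vertices of a large generic simplex, together with further generic points, will do. Put
$$P_k=Q_k\cup\{c_{kj}:(k,j)\in E\}.\tag{4}$$
For $j\ne k$, the set $P_k$ meets $\Pi_j$ only if $(k,j)\in E$, and then it does so at $c_{kj}\in\operatorname{conv}P_j$. Thus (4) is a layout. Also, $P_k$ affinely spans $\Pi_k$, and $P_j\cap\Pi_k=\emptyset$ for $j>k$.

### B. Forcing with distance-like coverage

Assume (G), (C) and a distance-like coverage. Given a pattern for the DAG, we build a game as follows.

1. Let $n=\sum_k(2|A_k|+|B_k|)$, fix $\theta$ as above, and set $t_{m+1}=1$. Carry out Steps 2 and 3 for $k=m,m-1,\dots,1$ in turn.
2. Put $\rho_k=n+\sum_{j>k}L_j$ and $\delta_k=\lambda_n(\theta t_{k+1}/2)$. By (G), choose $L_k>\rho_k$ with
$$f(L_k+\rho_k,\delta_k)<f(L_k,0).\tag{5}$$
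3. Choose $t_k\in(0,\theta t_{k+1}/2]$ so small that
$$f\big(L_k+s+1,\ \mu_n(2\sqrt d\,t_k)\big)>f(L_k+s,0)\qquad(s=0,\dots,n).\tag{6}$$
This is possible because, by (C), the left side tends to $f(L_k+s+1,0)$ as $t_k\to0$.
4. Once all scales are fixed, let $G_k$ consist of one agent at each point of the set $P_k$ in (3).
5. Give one member $\ell_k$ of $G_k$ resources $L_k$, and give every other member resources $1$.

The order of the choices matters. The bound $\delta_k$ does not depend on $t_1,\dots,t_k$, so $G_k$ can be shrunk after its leader's resources are fixed. Lemma 2 guarantees that shrinking does not change the encroachment graph.

**Lemma 3.** *The partition $G_1,\dots,G_m$ is the unique AE of this game.*

*Proof.* We check the conditions of Lemma 1. The agents of $\mathcal N_k\setminus\{\ell_k\}$ have total resources at most $\rho_k$, and $U_{\{\ell_k\}}=f(L_k,0)$. Let $H\subseteq\mathcal N_k$ be nonempty.

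If $\ell_k\notin H$, then $U_H\le f(\rho_k,0)<f(L_k,0)$. If $H$ contains $\ell_k$ and an agent outside $G_k$, then $D_H\ge\delta_k$ by Lemma 2. In that case (5) gives $U_H\le f(L_k+\rho_k,\delta_k)<f(L_k,0)$. This proves (a).

If $\ell_k\in H\subsetneq G_k$, let $s=|H|-1$ and take any $i\in G_k\setminus H$. Lemma 2 and (6) give
$$U_{H\cup\{i\}}\ge f\big(L_k+s+1,\mu_n(2\sqrt d\,t_k)\big)>f(L_k+s,0)\ge U_H.$$
This proves (b). ∎

Applying the construction to the basic pattern gives our main theorem.

**Theorem 1.** *Let $d\ge2$, let the coverage be distance-like, and let $f$ satisfy (G) and (C). Every DAG with $m$ nodes and $e$ edges is forced by a game with $2m+e$ agents. The unique AE of this game is its unique SAE, and every maximal sequence of improving moves, from any partition, ends there.*

The hypotheses on $f$ in [1] imply (G).

**Proposition 1.** *Suppose, as in [1, Thm. 3], that $f$ grows without bound in $R$ and that*
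$$\limsup_{R\to\infty}\frac{f(R,D)}{f(R+r,D+\delta)}>1\quad\text{for all }r,D,\delta>0.$$
*Then (G) holds.*

*Proof.* Given $\rho$ and $\delta$, apply the hypothesis to the triple $(\rho,\delta/2,\delta/2)$. The denominator is positive for large $R$. Hence there are arbitrarily large $R$ with $f(R+\rho,\delta)<f(R,\delta/2)<f(R,0)$. ∎

### C. Forcing with volume-like coverage

Any two agents span zero volume, so a leader never refuses a single partner, and the preceding argument does not apply. Instead, we make each group so numerous that the later agents cannot tie up all of its members.

**Theorem 2.** *Let $d\ge2$ and let the coverage be volume-like. Every DAG is forced by a game with equal resources if and only if*
$$\text{for every }n\text{ there are }r,\delta>0\text{ with }f(nr,\delta)<f(r,0).\tag{7}$$
*In that case, $(q+2m)(q+2)^m$ agents suffice for a DAG with $m$ nodes.*

*Proof.* Suppose (7) fails for $n_0$. In a game with at least $n_0$ agents and equal resources, nobody gains by leaving the group of all agents. The one-group partition is then an AE, so no DAG with more than $n_0$ nodes is forced by a game with equal resources.

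Now assume (7). Use the layout (4), choosing its sizes for $k=m,\dots,1$ by
$$J_k=\sum_{j>k}|P_j|,\qquad o_k=(q+1)J_k+q+m.$$
Since $|P_k|\le o_k+m$, we have $J_{k-1}\le(q+2)J_k+q+2m$. This gives the stated bound on $n=J_0$.

Take $r,\delta$ from (7). Let $G_k$ have one agent with resources $r$ at each point of $P_k$. Scale the layout so that every set of agents with positive coverage has coverage at least $\delta$. By (1) and (7), every group $H$ of an AE then has $\dim X_H\le q$ and utility $f(|H|r,0)$.

Fix an AE, and assume inductively that $G_1,\dots,G_{k-1}$ are among its groups. Call a remaining group *pure* if it lies in $G_k$, and *mixed* otherwise. A mixed group contains an agent of some $G_j$ with $j>k$, so there are at most $J_k$ mixed groups. That agent lies off $\Pi_k$, while any $q+1$ points of $Q_k$ span $\Pi_k$. A mixed group therefore has at most $q$ agents in $Q_k$, and at most $q+m+J_k$ members in all.

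It follows that at least $o_k-qJ_k=q+m+J_k$ agents are in pure groups. All subsets of $G_k$ have zero coverage. If there were two pure groups, a member of the smaller one (either one, in a tie) would have an improving move to the other. So there is a single pure group, and it is at least as large as every mixed group. Any member of $G_k$ in a mixed group would have an improving move to it. Hence the pure group is $G_k$, which completes the induction. ∎

Condition (7) holds, for instance, for $f=g(R)/h(D)$ with $g,h$ positive and $h$ unbounded, however fast $g$ grows.

### D. Realization without growth conditions

We now drop uniqueness and find the exact hypothesis for [1, Thm. 3]. In this subsection the coverage is a nondecreasing function of the territory. We write $D(P)$ for the coverage of a group that occupies the point set $P$.

**Lemma 4.** *Suppose a layout of the DAG satisfies:*

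*(i) $D(P_1)\le\dots\le D(P_m)$;*

*(ii) $D(P_k\cup\{p\})>D(P_k)$ whenever $p\in P_j$ and $j>k$;*

*(iii) $f(R,D(P_m))\ge f(r,0)$ for some $R,r>0$.*

*Then the DAG is realized by a game with equal resources.*

*Proof.* A monotone function has at most countably many discontinuities. We can therefore choose $R_1>\dots>R_m>R$ at which all the finitely many functions $f(\cdot,D(P))$, with $\emptyset\ne P\subseteq\bigcup_kP_k$, are continuous. Put $u_k=f(R_k,D(P_k))$. By (i) and (iii), $u_1>\dots>u_m>f(r,0)$.

For small $\varepsilon\in(0,r)$, let $G_k$ consist of $\lceil R_k/\varepsilon\rceil$ agents with resources $\varepsilon$, occupying exactly the points of $P_k$. As $\varepsilon\to0$, we have $U_{G_k}\to u_k$. If an agent of $G_j$ located at $p$ joins $G_k$, the new utility tends to $f(R_k,D(P_k\cup\{p\}))\le u_k$.

If $j>k$, this inequality is strict by (ii), so $G_k$ refuses her for small $\varepsilon$. If $j<k$, the limit is below $u_j$, so she does not gain. An agent who leaves to be alone gets $f(\varepsilon,0)<f(r,0)<u_m$. There are finitely many comparisons, so the partition is an AE for all small $\varepsilon$. ∎

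**Theorem 3.** *Let $d\ge2$, and assume nothing about $f$ beyond Assumption 1.*

*(a) If the coverage is volume-like, every DAG is realized by a game with equal resources.*

*(b) Let the coverage be strict or be the diameter, and let $\lambda(t)$ be the coverage of a segment of length $t$. If*
$$f(R,\lambda(t))\ge f(r,0)\quad\text{for some }R,r,t>0,\tag{8}$$
*then every DAG is realized by a game with equal resources. If (8) fails, no AE of any game has an encroachment edge.*

*Proof.* For (a), apply Lemma 4 to the layout (4). Each $P_k$ has zero coverage, and adding a later point raises its dimension to $q+1$. Condition (iii) holds with $R=r$.

For (b), first assume (8). For strict coverage, use (4) with $q=1$ and $o_k=2$. Choose the segments $\operatorname{conv}Q_k$ to have equal length, and rescale this length to $t$. All coverages then equal $\lambda(t)$, and (ii) follows from strictness.

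For the diameter, use (3) with $2\sqrt d\,t_m\le t$ and with $t_k\le\theta t_{k+1}/(5\sqrt d)$ for $k<m$. Then $\operatorname{diam}P_m\le t$, and
$$\operatorname{diam}P_k<\theta t_{k+1}/2<\operatorname{diam}P_{k+1}\qquad(k<m).$$
Together with the distance bound in Lemma 2, this gives (i)–(iii).

Finally, suppose (8) fails. A group of diameter $t>0$ has coverage at least $\lambda(t)$, so it violates (1). Every territory in an AE is thus a point, and an edge would require two groups at the same point. A member of the poorer group (either one, in a tie) would then have an improving move to the other. ∎

If $f$ is unbounded in $R$, then (8) holds. Thus Theorem 3 contains [1, Thm. 3] and removes its limit condition.

### E. The number of agents

Theorem 1 spends one agent on each edge. For dense DAGs this can be improved. For integers $m\ge2$ and $1\le e\le\binom m2$, put
$$\phi(m,e)=m+e\,\frac{\log(m^2/e)}{\log m},$$
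with logarithms to base 2. For $e=\binom m2$ this is $\Theta(m^2/\log m)$.

A *biclique cover* is a family of pairs $(S_b,T_b)$ of node sets with $\bigcup_bS_b\times T_b=E$. Its *weight* is $\sum_b(|S_b|+|T_b|)$. The next bound is a standard consequence of Lupanov's block method [11]; see also [12]–[14]. We include the proof for completeness.

**Lemma 5.** *A DAG with $m$ nodes and at most $e$ edges has a biclique cover of weight $O(\phi(m,e))$.*

*Proof.* Let $p=\lceil m^2/e\rceil$ and $\kappa=\lfloor\log m/(2\log(3p))\rfloor$. Since $m^2/e>2$, we have $\log(3p)=O(\log(m^2/e))$. If $\kappa=0$, then $\log m=O(\log(m^2/e))$, and the cover by single edges suffices.

Otherwise, $\kappa p\le(3p)^\kappa\le\sqrt m$. Split the nodes into at most $2m/(\kappa p)$ blocks of size at most $\kappa p$. For each node and each block, cut the node's out-neighbors in that block into pieces of size $\kappa$ and at most one smaller piece. For each set $T$ that occurs as a piece, take the pair $(S,T)$, where $S$ consists of the nodes that have $T$ as a piece. These pairs form a cover, and
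$$\sum|S|\le \frac e\kappa+\frac{2m^2}{\kappa p}\le\frac{3e}\kappa.$$
A block has at most $(3p)^\kappa\le\sqrt m$ subsets of size at most $\kappa$. Hence $\sum|T|\le2m^{3/2}/p\le2e/\sqrt m\le2e/\kappa$. The weight is at most $5e/\kappa=O(\phi(m,e))$. ∎

**Lemma 6.** *A DAG with a biclique cover of weight $\omega$ has a layout in the unit disk with $3m+\omega$ points.*

*Proof.* Add three copies of the pair $(\emptyset,\{1,\dots,m\})$ to the cover. Assign distinct unit vectors $u_b$ to the pairs, so that the three new ones form an equilateral triangle. Choose $\gamma\in(0,1)$ with $\langle u_b,u_c\rangle<\gamma$ for all $b\ne c$.

The sets $S_b$ and $T_b$ are disjoint, since there are no loops. For $k\in S_b\cup T_b$, choose unit vectors $u_{b,k}$ near $u_b$, all distinct, and put
$$P_k=\{u_{b,k}:k\in T_b\}\cup\{\gamma u_{b,k}:k\in S_b\}.$$
If the vectors are near enough, two properties hold. First, $\langle u_{b,k},u_{c,j}\rangle<\gamma$ for $b\ne c$. Second, $\gamma u_{b,k}\in\operatorname{conv}P_j$ whenever $(k,j)\in S_b\times T_b$. To see the second property, note that $\operatorname{conv}\{u_c:j\in T_c\}$ contains $u_b$ and has the origin in its interior. So $\gamma u_b$ is an interior point, and this survives small perturbations. Every edge is therefore represented.

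Conversely, let $p\in P_k$ come from pair $b$, and let $j\ne k$ satisfy $(k,j)\notin S_b\times T_b$. A point $y\in P_j$ from another pair has $\langle y,u_{b,k}\rangle<\gamma\le\|p\|$. A point $y\in P_j$ from pair $b$ has $\|y\|\le\|p\|$ and a different direction, so again $\langle y,u_{b,k}\rangle<\|p\|$. Since $\langle p,u_{b,k}\rangle=\|p\|$, we get $p\notin\operatorname{conv}P_j$. ∎

For $d\ge3$, this layout can serve as a pattern. In the plane there is no spare coordinate, but for the perimeter we can force any layout directly. The resources below are marginal costs, as in Shapley's construction for convex games [17].

**Proposition 2.** *Let $d=2$, let the coverage be the perimeter, and let $f(R,D)=R^\alpha/h(D)$. Here $\alpha>0$, and $h$ is positive and strictly increasing, with a finite right derivative $h'(0)>0$. Then every layout, suitably scaled and with one agent at each point, is the unique AE for some choice of resources.*

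*Proof.* Identify the agents with the unscaled points. Fix $k$, and list $P_k$ as $p_0,\dots,p_s$, with leader $p_0$. For $\eta>0$, $1\le i\le s$ and $p_0\in H\subseteq\mathcal N_k$, define
$$v_i=\operatorname{per}\{p_0,\dots,p_i\}-\operatorname{per}\{p_0,\dots,p_{i-1}\}+\eta,\qquad W(H)=\sum_{i\ge1:\,p_i\in H}v_i-\operatorname{per}(H).$$
By (2), the increase in perimeter caused by adding a point to a nonempty set does not grow when the set is enlarged. So if $p_i$ is the first point of $P_k$ missing from $H$, then
$$W(H\cup\{p_i\})\ge W(H)+\eta.\tag{9}$$
If $H\not\subseteq P_k$, then $H$ contains a point outside $\operatorname{conv}P_k$. Repeated use of (9) gives
$$W(H)\le W(H\cup P_k)=s\eta+\operatorname{per}(P_k)-\operatorname{per}(H\cup P_k)<0,\tag{10}$$
provided $\eta$ is small. Fix such an $\eta$, common to all $k$ and $H$.

Scale the layout by $\sigma>0$, and let $c=h'(0)/h(0)$. In $P_k$, give $p_0$ resources $\sigma^{2k}$, and give $p_i$ resources $\sigma^{2k+1}cv_i/\alpha$ for $i\ge1$. As $\sigma\to0$, the later groups hold $O(\sigma^{2k+2})$ in total. For $p_0\in H\subseteq\mathcal N_k$, a first-order expansion therefore yields
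$$U_H/U_{\{p_0\}}=1+\sigma c\,W(H)+o(\sigma).$$
For nonempty $H\subseteq\mathcal N_k$ without $p_0$, the ratio is $O(\sigma^\alpha)$. There are finitely many sets $H$. For small $\sigma$, these estimates and (10) give condition (a) of Lemma 1, and (9) gives condition (b). ∎

**Theorem 4.** *Fix $d\ge2$, and consider DAGs with $m$ nodes and at most $e$ edges.*

*(a) If $d\ge3$, the coverage is distance-like, and $f$ satisfies (G) and (C), then each such DAG is forced with $O(\phi(m,e))$ agents. The same holds for $d=2$ under the hypotheses of Proposition 2.*

*(b) There is a constant $c_d>0$ such that some such DAG is not the encroachment graph of any partition of fewer than $c_d\,\phi(m,e)$ agents in $\mathbb R^d$, stable or not.*

*Proof.* (a) Lemmas 5 and 6 give a planar layout with $O(\phi(m,e))$ points. For $d=2$, apply Proposition 2. For $d\ge3$, use its sets as the $A_k$ of a pattern with $B_k=\emptyset$, and apply Lemmas 2 and 3. This doubles the number of points.

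(b) We use the following bound [16, Thm. 6.2.1]. If $M\ge\nu\ge2$, then $M$ real polynomials of degree at most $\Delta$ in $\nu$ variables have at most $(50\Delta M/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$.

Let $n$ be the least number such that each of the DAGs is the encroachment graph of a partition of at most $n$ agents. Then $m\le n\le2m+e\le2m^2$, by Lemma 2 and the basic pattern. Duplicating agents within their groups lets us use exactly $n$ agents for each DAG.

Consider the matrix with columns $(1,x_i)$. By Carathéodory's theorem, $x_i\in X_G$ exactly when column $i$ is a nonnegative combination of linearly independent columns from $G$. The signs of the minors decide this: they determine all ranks and, by Cramer's rule, the signs of the coefficients. There are at most $(2n)^{d+1}$ minors, each of degree at most $d$ in the $dn$ coordinates. So they have at most $n^{O_d(n)}$ sign patterns. A sign pattern, together with one of the $m^n\le n^n$ assignments of agents to nodes, determines the graph. Hence there are at most $n^{O_d(n)}$ labeled encroachment graphs.

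On the other hand, there are $\binom m2\ge m^2/4$ pairs $(k,j)$ with $k<j$. The number of sets of at most $e$ such pairs is at least
$$\max\{2^e,\ (m^2/(4e))^e\}\ge(m^2/e)^{e/3}.$$
Thus $n\log n=\Omega_d(e\log(m^2/e))$. Since $\log n=O(\log m)$ and $n\ge m$, the claim follows. ∎

In particular, the count $2m+e$ of Theorem 1 has the optimal worst-case order, in the plane as well, whenever $e\le m^{2-\varepsilon}$ for a fixed $\varepsilon>0$.

## V. Conclusion and Future Work

For distance-like coverage under (G) and (C), and for volume-like coverage under (7), every acyclic encroachment structure is the only stable outcome of some game. When only one equilibrium with the given structure is wanted, the growth conditions of [1] can be replaced by condition (8), which is also necessary.

Three questions remain. First, for dense DAGs in the plane and general distance-like coverage, our upper and lower bounds on the number of agents differ by a factor of order $\log m$. Second, we do not know whether polynomially many agents can force every DAG when the coverage is the volume. Third, although neither (G) nor (C) can simply be deleted from Theorem 1, we have not characterized the utilities that force every DAG under a distance-like coverage.
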